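\documentclass[peerreview,a4paper,12pt]{IEEEtran}

\usepackage{amsthm,amsmath,amssymb,dsfont}

\newtheorem{myprop}{Proposition}
\newtheorem{mythe}{Theorem}
\newtheorem{mylem}{Lemma}

\DeclareMathOperator{\DMC}{DMC}
\DeclareMathOperator{\Ein}{Ein}
\DeclareMathOperator{\EC}{EC}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathds{1}}

\begin{document}
\sloppy

\title{Moduli of Continuity of Channel Parameters and Operations on DMC Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give quantitative continuity theorems for discrete memoryless channels (DMC) in the noisiness metric. If two channels with $q$ inputs and arbitrary finite output alphabets are at distance at most $\delta$, then their capacities, and their mutual informations under any common input distribution, differ by at most
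$$h(\delta)+\delta\log(q-1)+(1+o(1))\,\delta^2\log\log(1/\delta)$$
as $\delta\to0$, uniformly in $q$. The first two terms are needed for every $q$. The third is needed, with the constant $1$, for $q=\lceil\delta^{-2}\rceil$. We also bound the variation of the Bhattacharyya parameter, error probabilities, sums, products, interpolations and Ar{\i}kan-style transformations. Finally, we show that sums and products are jointly continuous in the strong topology, which answers a question of Nasser.
\end{abstract}

\section{Introduction}

Let $\X$ be an input alphabet of size $q\geq2$, and let $0<\delta\leq1-\frac1q$. Suppose that two channels have the same output alphabet, and that for every input their output distributions are within total variation distance $\delta$. Then their capacities differ by at most
$$\phi_q(\delta):=h(\delta)+\delta\log(q-1),$$
where $h$ is the binary entropy function. This optimal bound follows from the inequality of Alhejji and Smith for conditional entropy \cite{AS}. Earlier bounds of this type, which also cover quantum systems, appear in \cite{LeungSmith,Winter,Shirokov}. The optimal quantum bound was recently found by Berta et al.\ \cite{Berta}.

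Such bounds compare transition probabilities, so they depend on how the outputs are represented. Nasser \cite{NasserTop} removed this dependence by identifying channels that can simulate each other, and he constructed several topologies on the resulting space. Two of them are the strong topology and the topology of the noisiness metric. The noisiness distance between two channels is the largest difference between their probabilities of correctly guessing a message, over all message distributions and random encoders.

In \cite{NasserCont}, Nasser proved that the usual channel parameters and operations are continuous in the noisiness topology. He gave no rates, and he assumed that Ar{\i}kan-style transformations come from a uniformity preserving operation. In the strong topology, he proved the continuity of sums and products when one argument has a fixed output alphabet. He left the unrestricted case open.

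By data processing, the bound $\phi_q(\delta)$ extends from total variation to the Le Cam distance \cite{Torgersen}. This does not give a bound in the noisiness metric, because the noisiness distance is the smaller of the two. Closeness in this metric compares optimal guessing probabilities, and it does not directly provide an accurate simulation of one channel by the other.

In this paper, we show that the bound $\phi_q(\delta)$ fails in the noisiness metric, and we determine the size of the worst failure. Let $\omega_q(\delta)$ be the supremum of the difference between the capacities of two $q$-input channels at noisiness distance at most $\delta$. Our main result (Theorem \ref{theMain}) states that $\omega_q(\delta)\geq\phi_q(\delta)$ and that
\begin{equation}\label{eqMain}
\lim_{\delta\to0}\ \sup_{q\geq2}\ \frac{\omega_q(\delta)-\phi_q(\delta)}{\delta^2\log\log(1/\delta)}=1.
\end{equation}
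The same holds for mutual information. We also give explicit bounds for the other parameters in \cite{NasserCont}, and for sums, products, interpolations and Ar{\i}kan-style transformations based on any binary operation. In addition, we settle the open problem on the strong topology.

The upper bound in \eqref{eqMain} is proved by approximating entropy with an average of guessing probabilities. For two hypotheses, such representations are classical \cite{LieseVajda}, and related integral representations were used to prove continuity bounds in \cite{BLT}. For many hypotheses, we use weights built from independent exponential variables. This device is familiar from extreme value theory \cite{Falk} and from functional representation \cite{LiElGamal}. The case $q=2$ is essentially known from the comparison theory of dichotomies \cite{Torgersen}, and we include a short proof of it. The result on the strong topology is an application of a classical lemma on $k_\omega$-spaces \cite{Milnor,FranklinThomas}.

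Section II contains the preliminaries. Section III recalls the channel spaces, parameters and operations. We treat the strong topology in Section IV and the noisiness metric in Section V. The two estimates behind \eqref{eqMain} are proved in the appendices.

\section{Preliminaries}

\subsection{Notations}

Logarithms are natural, $[m]=\{1,\ldots,m\}$, and $a^+=\max\{a,0\}$. The simplex of probability distributions on $\X$ is $\Delta_\X$, its uniform element is $\pi$, and $H(r)$ is the entropy of $r\in\Delta_\X$. The sum of the entries of a nonnegative matrix $a$ is $\|a\|_1$.

\subsection{Exponential integrals}

For $w>0$, let
$$\Ein(w)=\int_0^w\frac{1-e^{-z}}{z}\,dz,\qquad E_1(w)=\int_w^\infty\frac{e^{-z}}{z}\,dz.$$
We use the standard identity
\begin{equation}\label{eqEin}
\Ein(w)-E_1(w)=\gamma+\log w,
\end{equation}
where $\gamma=0.5772\ldots$ is Euler's constant. For $v>0$ and $w\geq0$, define
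$$J(v,w)=v\Ein(w/v)=\int_0^w\frac{1-e^{-z/v}}{z/v}\,dz,$$
and set $J(0,w)=0$. The function $J$ is homogeneous of degree one and nondecreasing in both variables. It is concave and $1$-Lipschitz in $w$, and $0\leq J(v,w)\leq w$.

For $a,b\geq0$, we have
\begin{equation}\label{eqPsi}
\psi(a,b):=(a+b)\log(a+b)-a\log a-b\log b=\int_0^\infty\frac{(1-e^{-az})(1-e^{-bz})}{z^2}\,dz.
\end{equation}
Indeed, both sides vanish at $a=0$ and have derivative $\log\frac{a+b}{a}$ in $a$.

\subsection{Increasing unions of compact spaces}

Let $\mathcal K_1\subset\mathcal K_2\subset\cdots$ be compact Hausdorff subspaces whose union is a space $\mathcal K$. We say that they \emph{determine} $\mathcal K$ if a set is open in $\mathcal K$ whenever its intersection with each $\mathcal K_n$ is open in $\mathcal K_n$. In this case, a mapping on $\mathcal K$ is continuous if it is continuous on each $\mathcal K_n$. The next lemma is classical \cite{Milnor,FranklinThomas}.

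\begin{mylem}\label{lemMilnor}
If $(\mathcal K_n)$ determines $\mathcal K$ and $(\mathcal L_n)$ determines $\mathcal L$, then $(\mathcal K_n\times\mathcal L_n)$ determines $\mathcal K\times\mathcal L$ with the product topology.
\end{mylem}
\begin{proof}
Let $O$ meet each $\mathcal K_n\times\mathcal L_n$ in a relatively open set, and let $(a,b)\in O\cap(\mathcal K_{n_0}\times\mathcal L_{n_0})$. Start with $A_{n_0-1}=\{a\}$ and $B_{n_0-1}=\{b\}$. Suppose that $A_{n-1}\subset\mathcal K_n$ and $B_{n-1}\subset\mathcal L_n$ are compact and that $A_{n-1}\times B_{n-1}\subset O$. By the tube lemma and normality, there are sets $U_n\supset A_{n-1}$ and $U_n'\supset B_{n-1}$, open in $\mathcal K_n$ and $\mathcal L_n$ respectively, whose closures $A_n$ and $B_n$ satisfy $A_n\times B_n\subset O$.

The sets $U_n$ increase with $n$. Their union $U$ is open because $U\cap\mathcal K_j=\bigcup_{n\geq\max\{j,n_0\}}(U_n\cap\mathcal K_j)$ for every $j$. The same holds for $U'=\bigcup_nU_n'$, and $(a,b)\in U\times U'\subset O$.
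\end{proof}

\section{The space of equivalent channels}

\subsection{The strong topology and the noisiness metric}

We follow the notation of \cite{NasserTop,NasserCont}. All alphabets are finite. The set of channels from $\X$ to $\Y$ is $\DMC_{\X,\Y}$, and $\DMC_{\X,\Y}^{(o)}$ is its topological quotient by mutual degradation. The spaces $\DMC_{\X,[n]}^{(o)}$ are compact and metrizable, and each is a subspace of the next \cite{NasserTop}. Their union is $\DMC_{\X,\ast}^{(o)}$, and the \emph{strong topology} on it is the one that they determine. Every quantity below depends only on equivalence classes, so we use the same symbol for a channel and its class.

For $W\in\DMC_{\X,\Y}$ and a nonnegative matrix $a$ indexed by $[m]\times\X$, let
$$P_c(a,W)=\sum_{y\in\Y}\max_{u\in[m]}\sum_{x\in\X}a(u,x)W(y|x).$$
If $a$ is the joint distribution of a message and the channel input, this is the optimal probability of guessing the message from the output. The \emph{noisiness distance} between two channels with input alphabet $\X$ is
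$$d(W,V)=\sup_{m\geq1,\ p\in\Delta_{[m]\times\X}}|P_c(p,W)-P_c(p,V)|.$$
By homogeneity, every nonnegative matrix $a$ satisfies
\begin{equation}\label{eqHom}
|P_c(a,W)-P_c(a,V)|\leq\|a\|_1\,d(W,V).
\end{equation}
If $W$ and $V$ have the same output alphabet, then applying the same decoder to both shows that
\begin{equation}\label{eqTV}
d(W,V)\leq\max_{x}\frac12\sum_y|W(y|x)-V(y|x)|.
\end{equation}

\subsection{Channel parameters and operations}

The mutual information of $W$ under the input distribution $p$ is $I(p,W)$, and the capacity is $C(W)=\max_pI(p,W)$. The MAP error probability under the prior $p$ is $P_e(p,W)$. For a code $\mathcal C\subset\X^n$, the average ML error probability is $P_{e,\mathcal C}(W)$, and its minimum over codes of size $M$ is $P_{e,n,M}(W)$. The Bhattacharyya parameter is
$$Z(W)=\frac1{q(q-1)}\sum_{x\neq x'}\sum_y\sqrt{W(y|x)W(y|x')}.$$

The sum $W_1\oplus W_2$ has the disjoint unions of the alphabets as its alphabets, and it acts as $W_i$ on the inputs of $W_i$. The product is $(W_1\otimes W_2)(y_1,y_2|x_1,x_2)=W_1(y_1|x_1)W_2(y_2|x_2)$. For channels with a common input alphabet, the interpolation $[\alpha W_1,(1-\alpha)W_2]$ uses $W_1$ with probability $\alpha$ and $W_2$ otherwise, and it reveals the choice to the receiver. For a binary operation $\ast$ on $\X$, the Ar{\i}kan-style transformations \cite{Arikan,NasserCont} are
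\begin{align*}
W^-(y_1,y_2|u_1)&=\frac1q\sum_{u_2}W(y_1|u_1\ast u_2)W(y_2|u_2),\\
W^+(y_1,y_2,u_1|u_2)&=\frac1qW(y_1|u_1\ast u_2)W(y_2|u_2).
\end{align*}

For $0\leq\delta\leq1-\frac1q$, let $N_\delta$ be the $q$-ary symmetric channel with total crossover probability $\delta$. We have $d(N_0,N_\delta)=\delta$. The upper bound follows from \eqref{eqTV}, and the lower bound from guessing a uniform input.

\section{Continuity in the strong topology}

The following theorem answers the question in the conclusion of \cite{NasserCont}.

\begin{mythe}\label{theStrong}
Give each space of equivalent channels the strong topology, and each product of spaces the product topology. We have:
\begin{itemize}
\item The sum and the product of channels are continuous on $\DMC_{\X_1,\ast}^{(o)}\times\DMC_{\X_2,\ast}^{(o)}$.
\item Interpolation is continuous on $\DMC_{\X,\ast}^{(o)}\times\DMC_{\X,\ast}^{(o)}\times[0,1]$.
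\end{itemize}
\end{mythe}
\begin{proof}
By Lemma \ref{lemMilnor}, the first domain is determined by the sets $\DMC_{\X_1,[n]}^{(o)}\times\DMC_{\X_2,[n]}^{(o)}$. Applying the lemma twice shows that the second is determined by the sets $\DMC_{\X,[n]}^{(o)}\times\DMC_{\X,[n]}^{(o)}\times[0,1]$. On each of these sets, the operation is a continuous mapping into a space of equivalent channels with a fixed output alphabet \cite[Section V]{NasserCont}. That space is a subspace of the target, so the operation is continuous.
\end{proof}

\section{Continuity in the noisiness metric}

\subsection{Mutual information and capacity}

For $|\X|=q$, define
$$\omega_q(\delta)=\sup|C(W)-C(V)|,\qquad\omega_q^I(\delta)=\sup|I(p,W)-I(p,V)|.$$
The suprema are over all $p\in\Delta_\X$ and all channels $W,V$ with input alphabet $\X$, arbitrary finite output alphabets, and $d(W,V)\leq\delta$.

\begin{mythe}\label{theMain}
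We have:
\begin{itemize}
\item[(a)] For every $q\geq2$ and $0<\delta\leq1-\frac1q$,
$$\phi_q(\delta)\leq\omega_q(\delta)\leq\omega_q^I(\delta)\leq\phi_q(\delta)+2\delta.$$
If $q=2$, then $\omega_2(\delta)=\omega_2^I(\delta)=h(\delta)$.
\item[(b)] There are absolute constants $\delta_0>0$ and $A_0$ such that, for every $q\geq2$ and $0<\delta\leq\delta_0$,
$$\omega_q^I(\delta)\leq\phi_q(\delta)+\delta^2\log\log\frac1\delta+A_0\delta^2.$$
\item[(c)] If $q=\lceil\delta^{-2}\rceil$ and $\delta\to0$, then
$$\omega_q(\delta)\geq\phi_q(\delta)+(1-o(1))\,\delta^2\log\log\frac1\delta.$$
\end{itemize}
In particular, \eqref{eqMain} holds for both $\omega_q$ and $\omega_q^I$.
\end{mythe}

We need three lemmas. The first turns an approximation of entropy into a continuity bound.

\begin{mylem}\label{lemTransfer}
Let $a$ be a random nonnegative matrix indexed by $[m]\times\X$, with $\E\sum_ua(u,x)\leq c$ for every $x$. Define
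$$F(r)=\E\max_u\sum_xa(u,x)r(x).$$
If the values of $F+H$ on $\Delta_\X$ lie in an interval of length $\theta$, then for all $p$, $W$ and $V$,
$$|I(p,W)-I(p,V)|\leq c\,d(W,V)+\theta.$$
\end{mylem}
\begin{proof}
Let $a_p(u,x)=a(u,x)p(x)$, so that $\E\|a_p\|_1\leq c$. Let $P$ be the output distribution of $W$ under $p$, and let $r_y$ be the posterior distribution of the input given $y$. We have
$$\sum_yP(y)(F+H)(r_y)=\E P_c(a_p,W)+H(p)-I(p,W).$$
The left side lies in the given interval, and the same is true for $V$. Subtract the two identities and apply \eqref{eqHom}.
\end{proof}

The second lemma provides such an approximation. We write $r_x$ for $r(x)$.

\begin{mylem}\label{lemExp}
Let $(T_x)_{x\in\X}$ be independent exponential variables of mean one, and let $t>0$. Define
$$a_x=\frac1{\max\{T_x,t\}},\qquad f(t)=\E a_x,\qquad F_t(r)=\E\max_xa_xr_x.$$
Then
\begin{equation}\label{eqf}
0\leq f(t)-(1-\gamma-\log t)\leq t/2.
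\end{equation}
Label the symbols so that $r_1\geq\cdots\geq r_q$, and let $S_i=r_1+\cdots+r_i$. Then
$$F_t(r)+H(r)=f(t)+\sum_{i=2}^qR_i,$$
where $R_i\geq0$ and
\begin{equation}\label{eqR}
J(r_i,tS_{i-1})-t^2/2\leq R_i\leq J(r_i,tS_{i-1})\leq t.
\end{equation}
\end{mylem}
\begin{proof}
A nonnegative random variable $Y$ satisfies $\E Y=\int_0^\infty\mathbb P(Y>1/z)z^{-2}dz$. Hence
$$f(t)=\int_t^\infty\frac{1-e^{-z}}{z^2}\,dz=\frac{1-e^{-t}}t+E_1(t).$$
By \eqref{eqEin}, $f(t)+\log t$ tends to $1-\gamma$ as $t\to0$. Its derivative is $(t-1+e^{-t})/t^2\in[0,\frac12]$. This proves \eqref{eqf}.

The event $a_xr_x>1/z$ is the event $T_x<zr_x\one_{zr_x>t}$. By independence,
\begin{equation}\label{eqEll}
F_t(r)=\int_0^\infty\frac{1-e^{-\ell(z)}}{z^2}\,dz,\qquad\text{where}\quad\ell(z)=\sum_xzr_x\one_{zr_x>t}.
\end{equation}
The indices with $zr_i>t$ form an initial segment. With $S_0=0$, this gives
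$$1-e^{-\ell(z)}=\sum_i\one_{zr_i>t}\,(1-e^{-zr_i})e^{-zS_{i-1}}.$$
Since $\int_{t/r_i}^\infty(1-e^{-zr_i})z^{-2}dz=r_if(t)$, we obtain
$$F_t(r)=f(t)-\sum_{i\geq2}\int_{t/r_i}^\infty\frac{(1-e^{-zr_i})(1-e^{-zS_{i-1}})}{z^2}\,dz,$$
where terms with $r_i=0$ are zero. On the other hand, $\sum_{i\geq2}\psi(r_i,S_{i-1})$ telescopes to $H(r)$. By \eqref{eqPsi}, the claimed identity holds with
$$R_i=\int_0^{t/r_i}\frac{(1-e^{-zr_i})(1-e^{-zS_{i-1}})}{z^2}\,dz.$$
In this range, $(1-t/2)zr_i\leq1-e^{-zr_i}\leq zr_i$. Thus $R_i$ lies between $(1-t/2)J(r_i,tS_{i-1})$ and $J(r_i,tS_{i-1})$, which proves \eqref{eqR}.
\end{proof}

The third lemma treats binary inputs.

\begin{mylem}\label{lemBinary}
Let $\varphi$ be continuous and concave on $[0,1]$ and twice continuously differentiable on $(0,1)$, with $\varphi(0)=0$ and $\varphi(r)=\varphi(1-r)$. Fix a prior $p$ on $\{0,1\}$, and let $\varphi[W]$ be the expectation of $\varphi$ at the posterior probability of $0$. If $d(W,V)\leq\delta$ and $0<\delta\leq\frac12$, then $|\varphi[W]-\varphi[V]|\leq\varphi(\delta)$.
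\end{mylem}
\begin{proof}
Integration by parts gives
$$\varphi(r)=\int_0^1\min\{(1-s)r,\,s(1-r)\}\,(-\varphi''(s))\,ds.$$
For fixed $s$, the expectation of the minimum at the posterior is $\|b_s\|_1-P_c(b_s,W)$, where $b_s$ is the diagonal matrix with entries $(1-s)p(0)$ and $sp(1)$. By \eqref{eqHom} and symmetry, the range $[\delta,1-\delta]$ contributes to $|\varphi[W]-\varphi[V]|$ at most
$$\delta\int_\delta^{1-\delta}\|b_s\|_1(-\varphi''(s))\,ds=\delta\varphi'(\delta).$$
For every $r$, the integral over the remaining values of $s$ lies between $0$ and
$$(1-r)\int_0^\delta s(-\varphi''(s))\,ds+r\int_{1-\delta}^1(1-s)(-\varphi''(s))\,ds=\varphi(\delta)-\delta\varphi'(\delta).$$
Adding the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theMain}]
We have $C(N_0)-C(N_\delta)=\phi_q(\delta)$, so $\omega_q(\delta)\geq\phi_q(\delta)$. Taking maxima over $p$ shows that $\omega_q\leq\omega_q^I$.

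Apply Lemma \ref{lemTransfer} to the diagonal matrix with the entries $a_x$ of Lemma \ref{lemExp}, taking $t=\delta/(q-1)\leq\frac12$. We can take $c=f(t)$ and $\theta=(q-1)t=\delta$. Hence
$$\omega_q^I(\delta)\leq\delta\log\frac{q-1}\delta+\Big(2-\gamma+\frac14\Big)\delta\leq\phi_q(\delta)+2\delta.$$
For $q=2$, Lemma \ref{lemBinary} with $\varphi=h$ gives $\omega_2^I(\delta)\leq h(\delta)$. This proves (a). See Appendix \ref{appUpper} for (b) and Appendix \ref{appLower} for (c).
\end{proof}

\subsection{Channel operations}

Processing the input does not increase the noisiness distance, even if the receiver obtains side information about the processing.

\begin{mylem}\label{lemSide}
For $Q\in\DMC_{\X',\X\times\mathcal Z}$, define $W^Q(y,z|x')=\sum_xQ(x,z|x')W(y|x)$. Then $d(W^Q,V^Q)\leq d(W,V)$.
\end{mylem}
\begin{proof}
Given $p\in\Delta_{[m]\times\X'}$, let $a_z(u,x)=\sum_{x'}p(u,x')Q(x,z|x')$. We have $P_c(p,W^Q)=\sum_zP_c(a_z,W)$ and $\sum_z\|a_z\|_1=1$. Now apply \eqref{eqHom}.
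\end{proof}

\begin{myprop}\label{propOper}
Let $d_i=d(W_i,V_i)$ for $i=1,2$. We have:
\begin{itemize}
\item $d(W_1\oplus W_2,V_1\oplus V_2)=\max\{d_1,d_2\}$.
\item $d(W_1\otimes W_2,V_1\otimes V_2)\leq d_1+d_2$.
\item For channels with a common input alphabet and $\alpha,\alpha'\in[0,1]$,
$$d\big([\alpha W_1,(1-\alpha)W_2],[\alpha'V_1,(1-\alpha')V_2]\big)\leq\alpha d_1+(1-\alpha)d_2+|\alpha-\alpha'|.$$
\item For every binary operation on $\X$, $d(W^\pm,V^\pm)\leq2d(W,V)$. For group operations, the constant $2$ is optimal for both signs.
\end{itemize}
\end{myprop}
\begin{proof}
If $p_i$ is the restriction of $p$ to $[m]\times\X_i$, then $P_c(p,W_1\oplus W_2)=P_c(p_1,W_1)+P_c(p_2,W_2)$. The upper bound for sums follows from \eqref{eqHom}. Equality follows by letting $p$ be supported on one of the two input alphabets.

The channel $W_1\otimes W_2$ has the form $W_1^Q$, where $Q$ forwards $x_1$ and takes the output of $W_2$ as side information. Hence $d(W_1\otimes W_2,V_1\otimes W_2)\leq d_1$. Similarly, $d(V_1\otimes W_2,V_1\otimes V_2)\leq d_2$.

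For interpolations, use $0\leq P_c(p,\cdot)\leq1$ and
$$P_c(p,[\alpha W_1,(1-\alpha)W_2])=\alpha P_c(p,W_1)+(1-\alpha)P_c(p,W_2).$$

Both $W^-$ and $W^+$ have the form $(W\otimes W)^Q$ with $Q$ independent of $W$. In each case, $Q$ draws the missing one of $u_1,u_2$ uniformly and forwards $(u_1\ast u_2,u_2)$. For $W^+$, it also reveals $u_1$. The bound follows from Lemma \ref{lemSide} and the bound for products.

For optimality, let $\EC_\epsilon$ be the $q$-ary erasure channel with erasure probability $\epsilon$. Since $P_c(p,\EC_\epsilon)$ is affine in $\epsilon$, we have $d(\EC_\epsilon,\EC_{\epsilon'})=|\epsilon-\epsilon'|\,d(\EC_0,\EC_1)$. For a group operation, $\EC_\epsilon^-$ is equivalent to $\EC_{2\epsilon-\epsilon^2}$ and $\EC_\epsilon^+$ is equivalent to $\EC_{\epsilon^2}$. The slopes of these two polynomials are $2$ at $\epsilon=0$ and $\epsilon=1$ respectively.
\end{proof}

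\subsection{Error probabilities and the Bhattacharyya parameter}

\begin{myprop}\label{propParam}
Suppose that $q\geq2$ and $d(W,V)\leq\delta$. We have:
\begin{itemize}
\item $|P_e(p,W)-P_e(p,V)|\leq\delta$ for every prior $p$.
\item $|P_{e,\mathcal C}(W)-P_{e,\mathcal C}(V)|\leq n\delta$ for every code $\mathcal C\subset\X^n$, and the same bound holds for $P_{e,n,M}$. The constant $n$ is optimal for $\mathcal C=\X^n$ and $M=q^n$.
\item If $\delta\leq\frac12$, then $|Z(W)-Z(V)|\leq2\sqrt{\delta(1-\delta)}$. This bound is attained for $q=2$, and it is optimal within a factor of $2$ for every $q$.
\end{itemize}
\end{myprop}
\begin{proof}
The quantity $1-P_e(p,W)$ is $P_c$ evaluated at the diagonal matrix with diagonal $p$, which proves the first bound. Apply it to $W^{\otimes n}$ with the uniform prior on $\mathcal C$, and use Proposition \ref{propOper}, to get the second. Minimizing over codes preserves this bound. For $N_0$ and $N_\delta$ with $\mathcal C=\X^n$, the difference is $1-(1-\delta)^n=n\delta-O(\delta^2)$ for fixed $n$.

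Restricting both channels to a pair of inputs does not increase their distance. Apply Lemma \ref{lemBinary} to each pair, with the uniform prior and $\varphi(r)=2\sqrt{r(1-r)}$, and average over the pairs. This gives the bound on $Z$.

For the lower bound, split $\X$ into parts of sizes $\lfloor q/2\rfloor$ and $\lceil q/2\rceil$. Let $W$ output the part containing the input, and let $V$ output the wrong part with probability $\delta$. Then $d(W,V)\leq\delta$ by \eqref{eqTV}, and
$$Z(V)-Z(W)=\frac{4\lfloor q^2/4\rfloor}{q(q-1)}\sqrt{\delta(1-\delta)}.$$
The coefficient is $2$ for $q=2$ and at least $1$ for every $q$.
\end{proof}

\section{Conclusion}

The optimal total variation bound for capacity and mutual information remains valid in the noisiness metric up to an additive term. In the worst case over input alphabets, this term is asymptotic to $\delta^2\log\log(1/\delta)$. The lower bound uses alphabets that grow as $\delta\to0$, and we have not determined $\omega_q(\delta)$ exactly for a fixed $q\geq3$. The optimal constant for the Bhattacharyya parameter when $q\geq3$ also remains to be found.

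\appendices

\section{Proof of Theorem \ref{theMain}(b)}\label{appUpper}

We add $q$ rows to the diagonal matrix of Lemma \ref{lemExp}. They are chosen so that, up to a common shift and a small error, each of $q-1$ symbols contributes between $0$ and $\delta/(q-1)$ to $F+H$.

Assume that $\delta\leq\frac18$. All implied constants in this appendix are absolute. Let
$$\epsilon=\frac\delta{q-1},\qquad c_0=e^{1-\gamma}=1.5262\ldots,\qquad t=c_0\epsilon,\qquad\Lambda=\log\frac1\delta.$$
Note that $q\epsilon\leq2\delta$, and that $f(t)=\log(1/\epsilon)+O(\delta)$ by \eqref{eqf}. For $z\geq0$ and $0\leq s\leq2$, define
\begin{align*}
\zeta(z)&=\min\{2z,z+1\}\,\one_{z>c_0/2},\\
\chi(s)&=\int_0^\infty\frac{e^{-z}}{z^2}\big(\zeta(z)-sz\one_{sz>c_0}\big)^+dz,\\
\Phi(s)&=J(s,c_0)+\chi(s).
\end{align*}

\begin{mylem}\label{lemPhi}
The interval $\mathcal I=[\Phi(0),\Phi(0)+1]$ contains $\Ein(c_0/2)$, $c_0$, and $\Phi(s)$ for every $s\in[0,2]$.
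\end{mylem}
\begin{proof}
For $0<s\leq2$, we have
$$\big(\zeta(z)-sz\one_{sz>c_0}\big)^+=\zeta(z)-sz\one_{sz>c_0}+\big((s-1)z-1\big)^+.$$
Indeed, if $(s-1)z>1$, then $z>1$ and $sz>z+1>c_0$, so both sides vanish. Otherwise $sz\leq\min\{2z,z+1\}$, and $sz>c_0$ implies $z>c_0/2$, so the positive part on the left is unnecessary.

Integrating and using \eqref{eqEin} and $\gamma+\log c_0=1$, we get
$$\Phi(s)-\Phi(0)=s-s\log s+\rho(s),\qquad\rho(s)=\int_0^\infty\frac{e^{-z}}{z^2}\big((s-1)z-1\big)^+dz.$$
On $[0,2]$, we have $0\leq s-s\log s\leq1$ and $\rho(s)\geq0$. If $s\leq1$, then $\rho(s)=0$. If $1\leq s\leq2$, then
$$\rho(s)\leq\frac{(s-1)^2}4\leq1-s+s\log s.$$
The first inequality holds because $(wz-1)/z^2\leq w^2/4$ for every real $w$. The second holds because $1-s+s\log s$ and its derivative vanish at $1$, and its second derivative is at least $\frac12$ on $[1,2]$. Thus $\Phi(s)\in\mathcal I$.

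Next, since $-e^{-z}/z$ has derivative $e^{-z}(z+1)/z^2$,
$$\Phi(0)=e^{-1}+2\int_{c_0/2}^1\frac{e^{-z}}z\,dz.$$
Using $0.27<\log(2/c_0)<0.271$ and $c_0/2>0.763$, we obtain
$$0.56<1.54\,e^{-1}<\Phi(0)<e^{-1}+0.542\,e^{-0.763}<0.63.$$
The inequality $\Ein(w)\geq w-\frac{w^2}4+\frac{w^3}{18}-\frac{w^4}{96}$ at $w=0.763$ gives $\Ein(c_0/2)>0.63$. Therefore,
$$\Phi(0)<\Ein(c_0/2)\leq c_0<1.53<\Phi(0)+1.\qedhere$$
\end{proof}

\emph{The random matrix}\\
Let $T_x$ and $a_x$ be as in Lemma \ref{lemExp}, and define
$$b_x=\frac{\one_{T_x<\epsilon\Lambda}}{\max\{c_0/2,\ T_x/(2\epsilon),\ T_x/\epsilon-1\}}.$$
Write $\zeta_\Lambda=\min\{\zeta,\Lambda\}$. Then $b_x>1/z$ if and only if $T_x<\epsilon\zeta_\Lambda(z)$. Consequently,
$$\E b_x\leq\epsilon\int_0^\infty\frac{\zeta_\Lambda(z)}{z^2}\,dz\leq\epsilon\big(\log\Lambda+O(1)\big).$$
Consider the matrix whose $2q$ rows are $a_x\one_{\{x\}}$ and $b_x\one_{\X\setminus\{x\}}$ for $x\in\X$. Each of its columns has expected sum
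\begin{equation}\label{eqCost}
c=f(t)+(q-1)\E b_x\leq\log\frac{q-1}\delta+\delta\log\Lambda+O(\delta).
\end{equation}
The corresponding function in Lemma \ref{lemTransfer} is $F(r)=\E\max_x\max\{a_xr_x,\,b_x(1-r_x)\}$.

\medskip
\emph{The effect of the additional rows}\\
Fix $r\in\Delta_\X$, and define
$$D_x(z)=\Big(\epsilon\zeta_\Lambda\big(z(1-r_x)\big)-zr_x\one_{zr_x>t}\Big)^+,\qquad D(z)=\sum_xD_x(z).$$
The event $\max\{a_xr_x,b_x(1-r_x)\}>1/z$ is the event $T_x<zr_x\one_{zr_x>t}+D_x(z)$. As in \eqref{eqEll}, it follows that
$$F(r)-F_t(r)=\int_0^\infty e^{-\ell(z)}\big(1-e^{-D(z)}\big)\frac{dz}{z^2}.$$
We have $D(z)=0$ for $z\leq c_0/2$, and $D(z)\leq2q\epsilon z\leq4\delta z$ for all $z$. We also have $0\leq z-\ell(z)\leq qt\leq4\delta$. Hence $e^{-\ell(z)}=(1+O(\delta))e^{-z}$ and $1-e^{-D(z)}=D(z)+O(\delta^2z^2)$, which gives
\begin{equation}\label{eqExtra}
F(r)-F_t(r)=\sum_x\int_0^\infty\frac{e^{-z}}{z^2}D_x(z)\,dz+O(\delta^2).
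\end{equation}

Call $x$ \emph{large} if $r_x\geq2\epsilon$, and \emph{small} otherwise. If $x$ is large and $z>c_0/2$, then $zr_x>t$ and $zr_x\geq2\epsilon z$. So $D_x$ vanishes identically for large $x$.

If $x$ is small, then
$$0\leq\zeta(z)-\zeta_\Lambda\big(z(1-r_x)\big)\leq\Big[\zeta(z)-\zeta\big(z(1-r_x)\big)\Big]+(z+1-\Lambda)^+.$$
The right side vanishes for $z\leq c_0/2$. The bracket is at most $2zr_x$, except on the interval $c_0/2<z\leq c_0/(2-2r_x)$. That interval has length $O(r_x)$, and the bracket is bounded on it. The integral of the right side against $e^{-z}z^{-2}$ is therefore $O(r_x+e^{-\Lambda})=O(\delta)$, so
\begin{equation}\label{eqSmall}
\int_0^\infty\frac{e^{-z}}{z^2}D_x(z)\,dz=\epsilon\chi(r_x/\epsilon)+O(\epsilon\delta).
\end{equation}

\emph{The range of $F+H$}\\
Order the symbols as in Lemma \ref{lemExp}, and let $n$ be the number of large ones. Since $2q\epsilon<1$, we have $n\geq1$, and so $S_n\geq1-2(q-1)\epsilon=1-2\delta$. For $i>n$, \eqref{eqR} and the Lipschitz property of $J$ give $R_i=\epsilon J(r_i/\epsilon,c_0)+O(\epsilon\delta)$. Together with \eqref{eqExtra} and \eqref{eqSmall}, this yields
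\begin{equation}\label{eqRange}
F(r)+H(r)=f(t)+\sum_{i=2}^nR_i+\epsilon\sum_{i=n+1}^q\Phi(r_i/\epsilon)+O(\delta^2).
\end{equation}

For $2\leq i\leq n$, the concavity and monotonicity of $J$ give
$$J(r_i,tS_{i-1})\geq S_{i-1}J(2\epsilon,t)=2\epsilon S_{i-1}\Ein(c_0/2).$$
The ordering implies $S_{i-1}\geq\frac{i-1}nS_n$, so $\sum_{i=2}^nS_{i-1}\geq\frac{n-1}2(1-2\delta)$. By \eqref{eqR},
$$(n-1)\epsilon\Ein(c_0/2)-O(\delta^2)\leq\sum_{i=2}^nR_i\leq(n-1)\epsilon c_0.$$
Lemma \ref{lemPhi} and \eqref{eqRange} now show that $F(r)+H(r)-f(t)$ is within $O(\delta^2)$ of the interval $(q-1)\epsilon\,\mathcal I=\delta\,\mathcal I$. This interval has length $\delta$ and does not depend on $r$.

Applying Lemma \ref{lemTransfer} with \eqref{eqCost} and $\theta=\delta+O(\delta^2)$, we conclude that
$$\omega_q^I(\delta)\leq\delta\log\frac{q-1}\delta+\delta+\delta^2\log\Lambda+O(\delta^2).$$
Since $-(1-\delta)\log(1-\delta)\geq\delta-\delta^2$, the first two terms add up to at most $\phi_q(\delta)+\delta^2$. This proves (b).

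\section{Proof of Theorem \ref{theMain}(c)}\label{appLower}

We construct two channels whose outputs are lists of $1$, $2$ or $k$ input symbols. A small amount of noise on the lists of length $2$ creates the extra gap in capacity. The other lists prevent any guessing problem from increasing the distance beyond $\delta$.

Fix $0<\eta<\frac1{10}$. Throughout this appendix, $\delta$ is smaller than a threshold depending only on $\eta$, and implied constants may depend on $\eta$. Let $q=\lceil\delta^{-2}\rceil$ and
$$L=\log\frac1\delta,\qquad k=\Big\lfloor\frac L{4\log L}\Big\rfloor,\qquad K=\frac L{(\log L)^3},\qquad\nu=(1-5\eta)\delta^2,\qquad\delta_1=\delta-\frac\nu{L^2}.$$
Define $\lambda$, $\kappa$ and $\alpha$ by
$$\frac\lambda{1+\lambda}=\delta_1+\nu,\qquad\kappa=\frac\nu{K\lambda},\qquad\alpha=\frac1{1+\lambda}-\eta-\kappa.$$
Then $\delta\leq\lambda=\delta+O(\delta^2)$, $\kappa=o(\delta)$ and $\alpha=1-\eta-o(1)$.

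\medskip
\emph{The channels}\\
For $\mathbf x\in\X^j$, let $e_{\mathbf x}\in\Delta_\X$ be its empirical distribution. A \emph{block} $\langle j,w,s\rangle$ is a set of output symbols indexed by $\X^j$, in which $\mathbf x$ has probability
$$w\,q^{1-j}\big(e_{\mathbf x}(x)+s/q\big)$$
given the input $x$. For every input, the total probability of the block is $w(1+s)$. Define two channels, each made of three disjoint blocks:
\begin{align*}
W&:\quad\langle1,\alpha+\delta_1,0\rangle,\quad\langle2,\kappa,K\lambda\rangle,\quad\langle k,\eta,0\rangle,\\
V&:\quad\langle1,\alpha,\lambda\rangle,\quad\langle2,\kappa,\lambda\rangle,\quad\langle k,\eta,\lambda\rangle.
\end{align*}
The total probability is $\alpha+\delta_1+\kappa+\nu+\eta=1$ for $W$, and $(\alpha+\kappa+\eta)(1+\lambda)=1$ for $V$. We will show that
\begin{equation}\label{eqGoal}
C(W)-C(V)\geq\phi_q(\delta)+\nu\log K-O(\delta^2)\qquad\text{and}\qquad d(W,V)\leq\delta.
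\end{equation}
Since $\log K\sim\log\log(1/\delta)$ and $\eta$ is arbitrary, this proves (c). Unless stated otherwise, $X$ and $\mathbf X$ below are uniform on $\X$ and $\X^j$.

\medskip
\emph{The gap in capacity}\\
Every permutation of the inputs of either channel is undone by a permutation of its outputs. By the concavity of mutual information, the uniform input achieves both capacities. Under this input, the block $\langle j,w,s\rangle$ contributes
$$w\,\E\Big[(1+s)H\Big(\frac{e_{\mathbf X}+s\pi}{1+s}\Big)\Big]=w\,\E\Big[H(e_{\mathbf X})+G(s)-\sum_x\psi\big(e_{\mathbf X}(x),s/q\big)\Big]$$
to the conditional entropy of the input, where $G(s)=(1+s)\log(1+s)+s\log(q/s)$ and $G(0)=0$.

The sum over $x$ vanishes if $s=0$. If $s\in\{\lambda,K\lambda\}$, it has at most $j\leq L$ nonzero terms, each at most $\psi(1,s/q)=O(Ls/q)$. Since $ws\leq\lambda$ in every block, these sums contribute $O(\delta^3L^2)$ in total. The terms $H(e_{\mathbf X})$ vanish for $j=1$, and they cancel between the two channels for $j=2$ and $j=k$. Therefore,
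$$C(W)-C(V)=\frac{G(\lambda)}{1+\lambda}-\kappa G(K\lambda)+O(\delta^3L^2).$$

Let $\lambda'=\lambda/(1+\lambda)=\delta+\nu(1-L^{-2})$. On $[\delta,\lambda']$, the derivative of $\phi_q$ is $\log(q/\delta)+O(1)$, and $\log(q/\delta)=O(L)$. Hence
$$\frac{G(\lambda)}{1+\lambda}=h(\lambda')+\lambda'\log q\geq\phi_q(\lambda')=\phi_q(\delta)+\nu\log\frac q\delta+O(\nu).$$
On the other hand, $\kappa G(K\lambda)=\nu\log(q/\delta)-\nu\log K+O(\nu)$. This proves the first part of \eqref{eqGoal}.

\medskip
\emph{The difference in guessing probabilities}\\
Fix $m\geq1$ and $p\in\Delta_{[m]\times\X}$. Define
$$A(u,x)=q\,p(u,x),\qquad m_u=\E A(u,X),\qquad m^*=\max_um_u\in(0,1],$$
and let $g(r)=\max_u\sum_xA(u,x)r(x)$ for nonnegative vectors $r$. The function $g$ is monotone and subadditive, and $g(s\pi)=sm^*$. The block $\langle j,w,s\rangle$ contributes $w\,\E g(e_{\mathbf X}+s\pi)$ to $P_c$.

For each $x$, choose $u(x)$ maximizing $A(u,x)$, and let
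$$\sigma(x)=\sum_{u\neq u(x)}A(u,x),\qquad\bar\sigma=\E\sigma(X),\qquad\mu=\E m_{u(X)}.$$
We have $\E A(u(X),X)=1-\bar\sigma\geq m^*$. For $\mathbf X$ uniform on $\X^j$, put
$$\Gamma_j(s)=\E\big[g(e_{\mathbf X}+s\pi)-g(e_{\mathbf X})\big]\in[0,sm^*].$$
Then
\begin{equation}\label{eqDiff}
P_c(p,W)-P_c(p,V)=\delta_1(1-\bar\sigma)+\kappa\Gamma_2(K\lambda)-\alpha\Gamma_1(\lambda)-\kappa\Gamma_2(\lambda)-\eta\Gamma_k(\lambda).
\end{equation}
This is at least $\delta_1m^*-\lambda'm^*=-\nu m^*\geq-\delta$. It remains to show that it is at most $\delta$.

Using the row $u(x)$ gives $\Gamma_1(\lambda)\geq\lambda\mu$. To bound $\Gamma_2(K\lambda)$, let $s=K\lambda$ and
$$B=\Big\{x:\ \sum_uA(u,x)\leq2sm^*\Big\},\qquad\beta=\pi(B).$$
For $e=e_{(x,x')}$, we claim that
\begin{equation}\label{eqPair}
g(e+s\pi)-g(e)\leq s\big(m_{u(x)}+m_{u(x')}\big)+\sigma(x)+\sigma(x')+sm^*\one_{x,x'\in B}.
\end{equation}
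Let $u$ attain the maximum in $g(e+s\pi)$. The left side is at most $sm_u$, which proves the claim if $u\in\{u(x),u(x')\}$ or if $x,x'\in B$. Otherwise, we may assume that $x\notin B$, and we have
$$g(e+s\pi)\leq\frac{\sigma(x)+\sigma(x')}2+sm^*,\qquad g(e)\geq\frac{A(u(x),x)}2\geq sm^*-\frac{\sigma(x)}2.$$
So the claim holds in this case too.

Averaging \eqref{eqPair} gives $\kappa\Gamma_2(K\lambda)\leq2\nu\mu+2\kappa\bar\sigma+\nu m^*\beta^2$. Both $\delta_1-2\kappa$ and $\alpha\lambda-2\nu$ are at least $(1-2\eta)\delta$. Thus \eqref{eqDiff} implies
\begin{equation}\label{eqKey}
P_c(p,W)-P_c(p,V)\leq\delta_1+\nu m^*\beta^2-(1-2\eta)\delta(\bar\sigma+\mu)-\eta\Gamma_k(\lambda).
\end{equation}
If $\beta\leq1/L$, the right side is at most $\delta_1+\nu/L^2=\delta$.

Assume from now on that $\beta>1/L$. We will show that one of the two subtracted terms in \eqref{eqKey} is at least $\nu m^*\beta^2$. Let $\mathcal R$ be the set of probability distributions $r$ supported on $B$ with $r(x)\leq1/(\eta|B|)$ for all $x$. It is nonempty, compact and convex. Let $v=\min_{r\in\mathcal R}g(r)$.

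\medskip
\emph{The case $v\geq(1-\eta)\lambda m^*$}\\
By the minimax theorem, there is $\xi\in\Delta_{[m]}$ such that $\sum_{u,x}\xi_uA(u,x)r(x)\geq v$ for every $r\in\mathcal R$. Let
$$B'=\Big\{x\in B:\ \sum_u\xi_uA(u,x)\geq v\Big\}.$$
We have $\pi(B')\geq(1-\eta)\beta$. Otherwise, the uniform distribution on $B\setminus B'$ would belong to $\mathcal R$ and contradict the choice of $\xi$.

Let $f_u=\pi\{x:u(x)=u\}$ and $c(u,x)=f_u+\one_{u\neq u(x)}$. Then
$$\bar\sigma+\mu=\E\sum_uA(u,X)c(u,X).$$
Assign each $x\in B'$ to an index $u$ that minimizes $c(u,x)/\xi_u$ among those with $\xi_u>0$. Let $B_u$ be the set of symbols assigned to $u$, and let $\beta_u=\pi(B_u)$. For $x\in B_u$, the definition of $B'$ gives
$$\sum_{u'}A(u',x)c(u',x)\geq v\,\frac{c(u,x)}{\xi_u}.$$
Moreover, since $\beta_u\leq1$,
$$\E\big[c(u,X)\one_{X\in B_u}\big]\geq f_u\beta_u+(\beta_u-f_u)^+\geq\beta_u^2.$$
By the Cauchy--Schwarz inequality,
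$$\bar\sigma+\mu\geq v\sum_{u:\,\xi_u>0}\frac{\beta_u^2}{\xi_u}\geq v\,\pi(B')^2\geq(1-\eta)^3\lambda m^*\beta^2.$$
Since $\lambda\geq\delta$ and $(1-2\eta)(1-\eta)^3\geq1-5\eta$, we get $(1-2\eta)\delta(\bar\sigma+\mu)\geq\nu m^*\beta^2$.

\medskip
\emph{The case $v<(1-\eta)\lambda m^*$}\\
Choose $r\in\mathcal R$ with $g(r)=v$. Let $\mathbf X'=(X_1',\ldots,X_k')$ have independent coordinates of law $r$, and define
$$\Theta=2K\lambda m^*,\qquad Y_u=\sum_{i=1}^k\frac{A(u,X_i')}\Theta,\qquad\theta_u=\frac{\E A(u,X_1')}\Theta,\qquad\theta=\frac{1-\eta}{2K}.$$
Because $r$ is supported on $B$, each summand of $Y_u$ lies in $[0,1]$, and $\sum_u\theta_u\leq1$. The bound on $g(r)$ gives $\theta_u\leq\theta\leq1$.

Let $\tau=\eta/2$. By independence and convexity,
$$\E e^{\tau Y_u}-1\leq e^{k\theta_u(e^\tau-1)}-1\leq\frac{\theta_u}\theta\big(e^{k\theta(e^\tau-1)}-1\big).$$
It follows that
$$\E e^{\tau\max_uY_u}\leq1+\sum_u\big(\E e^{\tau Y_u}-1\big)\leq\frac1\theta\,e^{k\theta(e^\tau-1)}.$$
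Now $g(e_{\mathbf X'})=\frac\Theta k\max_uY_u$. Jensen's inequality and the bound $e^\tau-1\leq\tau(1+\tau)$ give
$$\E g(e_{\mathbf X'})\leq\lambda m^*\Big[\frac{2K\log(1/\theta)}{k\tau}+(1-\eta)(1+\tau)\Big]\leq\Big(1-\frac\eta4\Big)\lambda m^*.$$
The last step holds because $(1-\eta)(1+\tau)\leq1-\eta/2$ and $K\log(1/\theta)/k=O(1/\log L)$.

By monotonicity, $g(e+\lambda\pi)-g(e)\geq(\lambda m^*-g(e))^+$ for every $e\in\Delta_\X$. Also, $\pi(x)\geq\eta\beta\,r(x)$ for every $x$, since $r\in\mathcal R$. Therefore,
$$\Gamma_k(\lambda)\geq(\eta\beta)^k\,\E\big(\lambda m^*-g(e_{\mathbf X'})\big)^+\geq(\eta\beta)^k\,\frac{\eta\lambda m^*}4.$$
Since $\eta\beta\geq L^{-2}$, the choice of $k$ gives $(\eta\beta)^k\geq e^{-L/2}=\sqrt\delta$. Hence
$$\eta\Gamma_k(\lambda)\geq\frac{\eta^2}4\,\delta^{3/2}m^*\geq\nu m^*\geq\nu m^*\beta^2.$$

In both cases, the right side of \eqref{eqKey} is at most $\delta_1\leq\delta$. None of the thresholds on $\delta$ depends on $m$ or $p$, so $d(W,V)\leq\delta$. This proves \eqref{eqGoal}, and hence (c).

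\begin{thebibliography}{99}

\bibitem{AS} M. A. Alhejji and G. Smith, ``A tight uniform continuity bound for equivocation,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2020, pp. 2270--2274.

\bibitem{LeungSmith} D. Leung and G. Smith, ``Continuity of quantum channel capacities,'' \emph{Commun. Math. Phys.}, vol. 292, pp. 201--215, 2009.

\bibitem{Winter} A. Winter, ``Tight uniform continuity bounds for quantum entropies: conditional entropy, relative entropy distance and energy constraints,'' \emph{Commun. Math. Phys.}, vol. 347, pp. 291--313, 2016.

\bibitem{Shirokov} M. E. Shirokov, ``Tight uniform continuity bounds for the quantum conditional mutual information, for the Holevo quantity, and for capacities of quantum channels,'' \emph{J. Math. Phys.}, vol. 58, 102202, 2017.

\bibitem{Berta} M. Berta, P. Costa Rico, G. Kossmann, L. Lami, and J. A. Zeiss, ``Sharp continuity of quantum conditional entropy,'' arXiv:2607.24687, 2026.

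\bibitem{NasserTop} R. Nasser, ``Topological structures on DMC spaces,'' arXiv:1701.04467, 2017.

\bibitem{NasserCont} R. Nasser, ``Continuity of channel parameters and operations under various DMC topologies,'' arXiv:1701.04466, 2017. Published in \emph{Entropy}, vol. 20, no. 5, 330, 2018. Section numbers refer to the preprint.

\bibitem{Torgersen} E. Torgersen, \emph{Comparison of Statistical Experiments}. Cambridge University Press, 1991.

\bibitem{LieseVajda} F. Liese and I. Vajda, ``On divergences and informations in statistics and information theory,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, pp. 4394--4412, 2006.

\bibitem{BLT} M. Berta, L. Lami, and M. Tomamichel, ``Continuity of entropies via integral representations,'' \emph{IEEE Trans. Inf. Theory}, vol. 71, pp. 1896--1908, 2025.

\bibitem{Falk} M. Falk, \emph{Multivariate Extreme Value Theory and D-Norms}. Springer, 2019.

\bibitem{LiElGamal} C. T. Li and A. El Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, pp. 6967--6978, 2018.

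\bibitem{Milnor} J. Milnor, ``Construction of universal bundles, I,'' \emph{Ann. of Math.}, vol. 63, pp. 272--284, 1956.

\bibitem{FranklinThomas} S. P. Franklin and B. V. Smith Thomas, ``A survey of $k_\omega$-spaces,'' \emph{Topology Proc.}, vol. 2, pp. 111--124, 1977.

\bibitem{Arikan} E. Ar{\i}kan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, pp. 3051--3073, 2009.

\end{thebibliography}

\end{document}
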